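\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[comma,authoryear,round]{natbib}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\large\bf Gaussian Approximation for Truncated Mean Vectors\\
beyond the Worst-Case Dimension Barrier}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $n$ i.i.d.\ observations in $\R^p$ whose coordinates have bounded $(2+\theta)$-th moments. For $0<\theta\le1$, Lou and Wu (2017) proved a Gaussian approximation for the truncated sample mean when $(\log p)^{4+3\theta}=o(n^\theta)$. We weaken this condition to $(\log p)^{2+\theta}\Lambda^{2+2\theta}=o(n^\theta)$, where the index $\Lambda\in[1,\log(ep)]$ measures how many coordinates nearly duplicate one another. Our error bound holds over all rectangles, permits singular covariance matrices, does not involve $p$, and is optimal up to a constant for every value of $\Lambda$. For $\theta>1$ we determine the admissible size of $\log p$ up to a factor $\log\Lambda$. Half sampling is shown to give valid simultaneous confidence intervals throughout these ranges.
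\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent draws from a law on $\R^p$ with mean $\mu$ and covariance matrix $\Sigma$, and let $Y\sim N(0,\Sigma)$. Assume that
\begin{equation}\label{moment}
\min_{j\le p}\Sigma_{jj}\ge b>0,\qquad M_\theta:=\max_{j\le p}\E|X_{1j}-\mu_j|^{2+\theta}<\infty
\end{equation}
for some $\theta>0$. Under such polynomial moments, the Gaussian approximation of \citet{CCK13,CCK17} for the sample mean can fail once $p$ exceeds a power of $n$. \citet{LW17} therefore studied the mean $\hat\mu_\kappa$ of the observations truncated coordinatewise at a level $\kappa$. For $\mu=0$, $0<\theta\le 1$ and a suitable $\kappa$, their main theorem gives
\begin{equation}\label{rho}
\rho_{n,\kappa}:=\sup_{t\in\R}\big|\Prob(\sqrt n|\hat\mu_\kappa|_\infty\le t)-\Prob(|Y|_\infty\le t)\big|\to0
\end{equation}
under the condition
\begin{equation}\label{LW}
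M_\theta^2(\log p)^{4+3\theta}=o(n^\theta).
\end{equation}
With bounded third moments this reads $\log p=o(n^{1/7})$.

Approximations for other robust means were later obtained by \citet{LL24}, \citet{Res24} and \citet{KP25}. The optimal rate for bounded summands was found by \citet{CCKK26a} and \citet{HC26}. When $\Sigma$ is unrestricted, \citet{Kock26} identified a dimension barrier that applies to all procedures; see also the account in \citet{SZ26}. Indeed (\ref{LW}) cannot be relaxed uniformly in $\Sigma$, as Proposition \ref{lower} below confirms. At the other extreme, \citet{CCKK26b} assume a gap between one and the absolute correlation of \emph{every} pair of coordinates. For a fixed gap, their bounds can be applied to truncated data and yield the range $\log p=o(n^{\theta/(2+\theta)})$, $\theta\le1$. This advantage deteriorates quickly as the gap shrinks (cf.\ Remark \ref{compare}).

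In this paper we determine how the admissible dimension varies between these extremes. Write $(R_{jk})$ for the correlation matrix and define
\begin{equation}\label{Lambda}
\Lambda=\min\Big\{\lambda\ge1:\ \max_{j\le p}\#\{k:|R_{jk}|>1-1/\lambda\}\le e^{\lambda}\Big\}.
\end{equation}
Every correlation matrix has $1\le\Lambda\le\log(ep)$. Assuming only (\ref{moment}), we show that (\ref{LW}) can be replaced by
\begin{equation}\label{new}
\begin{aligned}
M_\theta^2\,\{\log (ep)\}^{2+\theta}\Lambda^{2+2\theta}&=o(n^\theta) &&\text{if } 0<\theta\le1,\\
M_\theta^2\,\{\log (ep)\}^{3\theta}\Lambda^{4}&=o(n^\theta) &&\text{if } \theta>1.
\end{aligned}
\end{equation}
Both lines reduce to (\ref{LW}) when $\Lambda\asymp\log p$, and both are strictly weaker whenever $\Lambda=o(\log p)$. The first line is optimal for every $\Lambda$. The second is optimal up to a factor $\log\Lambda$ in $\log p$. For instance, suppose that each coordinate has absolute correlation above $0.99$ with at most polynomially many (in $n$) others. Then three moments allow $\log p=o(n^{1/3}/\log^{4/3}n)$, which is, apart from the logarithm, the best possible range even for bounded data.

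Section \ref{secGA} contains the Gaussian approximation and the lower bounds. The main step is to enclose the maximum between two smooth functions whose smoothing cost is governed by $\Lambda$ rather than $\log p$. In Section \ref{secSCI} we prove that the half sampling procedure proposed by \citet{LW17} has asymptotically correct coverage under (\ref{new}). Three lemmas are proved in the Appendix.

\section{A correlation-dependent Gaussian approximation theory for the truncated mean}
\label{secGA}

For $\kappa>0$ put $t_\kappa(x)=(x\wedge\kappa)\vee(-\kappa)$, applied to vectors coordinatewise, and $\hat\mu_\kappa=n^{-1}\sum_{i=1}^nt_\kappa(X_i)$. With $\mathcal R$ the class of all products of intervals in $\R^p$, let
\[
\rho^{\mathcal R}_{n,\kappa}=\sup_{A\in\mathcal R}\big|\Prob(\sqrt n\hat\mu_\kappa\in A)-\Prob(Y\in A)\big|\ \ge\ \rho_{n,\kappa}.
\]
Throughout, $q=2+\theta$, $L=\log(ep)$, $\sigma_j^2=\Sigma_{jj}$, and
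\[
g=\E\max_{j\le p}|Y_j|/\sigma_j\le\sqrt{2L}
\]
is the Gaussian width. The letters $c,C$ denote positive constants that depend at most on $b$ and $\theta$ and may change from line to line.

\begin{thm}\label{main}
Assume (\ref{moment}) and $\mu=0$. For $\kappa>0$ put $\nu=nM_\theta\kappa^{-q}$ and
\begin{equation}\label{eta}
\eta_{n,\kappa}=
\begin{cases}
g\kappa n^{-1/2}(\Lambda+\nu), & 0<\theta\le1,\\[3pt]
\big[g\kappa n^{-1/2}\{\Lambda+\nu+L(\nu/L)^{1/\theta}\}\big]^{1/2}, & \theta>1.
\end{cases}
\end{equation}
Then $\rho^{\mathcal R}_{n,\kappa}\le C\eta_{n,\kappa}$. In particular, if $0<\theta\le1$ and $\kappa\asymp(nM_\theta/\Lambda)^{1/q}$, then
\begin{equation}\label{rate1}
\rho^{\mathcal R}_{n,\kappa}\lesssim\Big(\frac{M_\theta^2\,g^{4+2\theta}\Lambda^{2+2\theta}}{n^\theta}\Big)^{1/(4+2\theta)}.
\end{equation}
If $\theta>1$ and $\kappa\asymp(nM_\theta L^{\theta-1}/\Lambda^\theta)^{1/q}$, then
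\begin{equation}\label{rate2}
\rho^{\mathcal R}_{n,\kappa}\lesssim\Big(\frac{M_\theta^2\,g^{4+2\theta}L^{2\theta-2}\Lambda^{4}}{n^\theta}\Big)^{1/(8+4\theta)}.
\end{equation}
In both cases $\rho^{\mathcal R}_{n,\kappa}\to0$ under (\ref{new}).
\end{thm}

\begin{proof}
\emph{Step 1: reduction to orthants.} Dividing $X_i$ and $\kappa$ by $\sqrt b$, we may assume $b=1$. Put
\[
d=2p,\qquad \beta=\sqrt n/\kappa,\qquad \delta=g/\beta .
\]
Let $G\in\R^d$ have the coordinates $\pm Y_j/\sigma_j$, and let $\xi_i^0\in\R^d$ have the coordinates $\pm t_\kappa(X_{ij})/(\kappa\sigma_j)$. By (\ref{Lambda}), $G$ satisfies the hypothesis of Lemma \ref{ties}. Set $\xi_i=\xi_i^0-\E\xi_i^0$, $S=\sum_i\xi_i$ and $\Gamma=\Cov(\xi_1)$. Then $|\xi_i|_\infty\le2$ and
\begin{equation}\label{trunc}
n|\E\xi_1^0|_\infty\le\nu,\qquad
\max_{j,k}|n\Gamma_{jk}-\beta^2\E G_jG_k|\le3\nu,\qquad
n\max_j\E|\xi_{1j}|^q\le2^q\nu .
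\end{equation}
The first bound follows from $|\E t_\kappa(X_{1j})|\le\E|X_{1j}|\one\{|X_{1j}|>\kappa\}$. The second uses in addition
$|xx'-t_\kappa(x)t_\kappa(x')|\le x^2\one\{|x|>\kappa\}+x'^2\one\{|x'|>\kappa\}$.

By monotone limits it is enough to treat compact rectangles. For these, the two events to be compared have the form $\{\sum_i\xi_i^0\le y\}$ and $\{\beta G\le y\}$ with $y\in\R^d$. By (\ref{trunc}) and (\ref{anti}),
\begin{equation}\label{orthant}
\rho^{\mathcal R}_{n,\kappa}\le\nu\delta+\sup_{y\in\R^d}|\Prob(S\le y)-\Prob(\beta G\le y)|.
\end{equation}

\emph{Step 2: smoothing from both sides.} For $x\in\R^d$ and $a>0$ define $T(x)=\max_jx_j$, $A_a(x)=\log\sum_je^{ax_j}$ and
\begin{equation}\label{fpm}
f_+=A_1,\qquad f_-=A_2-A_1,\qquad \Delta=A_1-T.
\end{equation}
Since $2T\le A_2\le T+A_1$, we have
\begin{equation}\label{sandwich}
T-\Delta\le f_-\le T\le f_+=T+\Delta .
\end{equation}
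Both $f_+$ and $f_-$ are $3$-Lipschitz for $|\cdot|_\infty$ and satisfy $f_\pm(x+s\one)=f_\pm(x)+s$. Fix $y\in\R^d$ and $f\in\{f_+,f_-\}$, and for a random vector $V$ write
\[
\varrho(V)=\sup_{s\in\R}\big|\Prob\{f(V-y)\le s\}-\Prob\{T(\beta G-y)\le s\}\big|.
\]
By (\ref{orthant}) and (\ref{sandwich}), it suffices to show $\varrho(S)\le C\eta_{n,\kappa}$. Because $T$ is enclosed from both sides, we need to control $\Delta$ only under the Gaussian law. There (\ref{sandwich}) and (\ref{near}), applied with $y+s\one$ in place of $y$, give $\varrho(\beta G)\le C\Lambda\delta$.

For $0<\phi\le1/2$ let
\begin{equation}\label{Psi}
\Psi(s)=(1+e^{\phi s})^{-1},\qquad \psi=-\Psi'=\phi\Psi(1-\Psi),
\end{equation}
and put $h_s(x)=\Psi(f(x-y)-s)$. Lemma \ref{esseen} and the bound on $\varrho(\beta G)$ yield, for every $V$,
\begin{equation}\label{smooth}
\varrho(V)\le2\sup_s|\E h_s(V)-\E h_s(\beta G)|+C\delta(\Lambda+1/\phi).
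\end{equation}

\emph{Step 3: the case $\theta\le1$.} Take $G$ independent of the data, and let $\zeta_1,\ldots,\zeta_n$ be i.i.d.\ $N(0,\Gamma)$, independent of both. For $r\ge2$ we have $\E|\zeta_{1j}|^r\le C_r\E|\xi_{1j}|^r$. Let $\mathcal F$ consist of the vectors
\[
V_i=\sum_{l\le i}\xi_l+\sum_{l>i}\zeta_l\quad(0\le i\le n),\qquad
V^{(t)}=\sqrt t\,V_0+\sqrt{1-t}\,\beta G\quad(0\le t\le1),
\]
and set
\[
\bar\varrho=\sup_{V\in\mathcal F}\varrho(V),\qquad
\Theta=\sup_{V\in\mathcal F}\sup_s\E\psi(f(V-y)-s).
\]
The function $\psi$ is a probability density whose supremum and total variation are at most $\phi$. So (\ref{anti}) gives
\begin{equation}\label{Theta}
\Theta\le\min\{\phi,\ \delta+\phi\bar\varrho\}.
\end{equation}
Gaussian integration by parts shows that
\[
\frac{d}{dt}\E h_s(V^{(t)})=\frac12\sum_{j,k}(n\Gamma_{jk}-\beta^2\E G_jG_k)\,\E\partial_{jk}h_s(V^{(t)}).
\]
Hence, by (\ref{trunc}) and (\ref{hess}), for any $\theta>0$,
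\begin{equation}\label{gauss}
|\E h_s(V^{(t)})-\E h_s(\beta G)|\le C\nu\Theta .
\end{equation}
Next condition on $V_i-\xi_i=V_{i-1}-\zeta_i$, and apply (\ref{crude}) with $N=0$ to $z=\xi_i$ and to $z=\zeta_i$. The second-order terms cancel, and therefore
\begin{equation}\label{swap}
\begin{aligned}
|\E h_s(V_i)-\E h_s(V_{i-1})|&\le C\,\E\psi(f(V_i-\xi_i-y)-s)\,\max_j\E|\xi_{1j}|^3\\
&\le C\Theta\max_j\E|\xi_{1j}|^3 .
\end{aligned}
\end{equation}
The last step uses $|(\log\psi)'|\le1/2$ and $|f(V_i-\xi_i-y)-f(V_i-y)|\le6$.

If $\theta\le1$, then $n\max_j\E|\xi_{1j}|^3\le8\nu$. Summing (\ref{swap}) and using (\ref{smooth})--(\ref{gauss}), we obtain
\[
\bar\varrho\le C_1\nu(\delta+\phi\bar\varrho)+C\delta(\Lambda+1/\phi).
\]
The choice $\phi=(2+2C_1\nu)^{-1}$ gives $\varrho(S)\le\bar\varrho\le C\delta(\Lambda+\nu)=C\eta_{n,\kappa}$.

\emph{Step 4: the case $\theta>1$.} Put $w=\Lambda+\nu+L(\nu/L)^{1/\theta}\ge1$. We may assume $\delta w\le1$. For $i<n$, condition on $\xi_1,\ldots,\xi_{i-1}$ and apply (\ref{fine}) to $z=\xi_i$ and $z=\zeta_i$, with $N=n-i$ and $\tau=\{\nu N/(nL)\}^{1/\theta}$. This gives
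\[
|\E h_s(V_i)-\E h_s(V_{i-1})|\le C\phi\Big(\frac{\tau L}{N}+\frac{\tau^{1-\theta}\nu}{n}\Big)
=2C\phi\,\frac LN\Big(\frac{\nu N}{nL}\Big)^{1/\theta}.
\]
The sum over $1\le N<n$ is at most $C\phi L(\nu/L)^{1/\theta}$. By (\ref{swap}) and (\ref{Theta}), the step $i=n$ costs at most $C\phi$, and (\ref{gauss}) costs at most $C\phi\nu$. Thus (\ref{smooth}) gives
\[
\varrho(S)\le C(\phi w+\delta\Lambda+\delta/\phi).
\]
With $\phi=\frac12\sqrt{\delta/w}\le\frac12$, this is at most $C\sqrt{\delta w}=C\eta_{n,\kappa}$.

Finally, the two stated truncation levels give $\nu\asymp\Lambda$ and $\nu\asymp L(\Lambda/L)^\theta\le\Lambda$, respectively. Substitution in (\ref{eta}) proves (\ref{rate1}) and (\ref{rate2}). The last assertion follows from $g^2\le2L$.
\end{proof}

\begin{rmk}
If, for each $j$, at most $N$ indices $k$ have $|R_{jk}|>1-a$, where $0<a\le1$, then $\Lambda\le\max\{1/a,\log N\}$. For example, $R_{jk}=e^{-|j-k|/n}$ has a correlation gap below $1/n$, but $\Lambda=O(\log n)$. With bounded third moments and $\Lambda\le L^r$, $0\le r\le1$, the admissible range is
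\[
\log p=o(n^{1/(3+4r)}).
\]
The value of $\Lambda$ need not be known precisely. For $\theta\le1$, every $\kappa$ with $(gM_\theta\sqrt n)^{1/(1+\theta)}\ll\kappa\ll\sqrt n/(g\Lambda)$ makes $\eta_{n,\kappa}\to0$.
\end{rmk}

\begin{rmk}\label{compare}
Even when $\Lambda\asymp g^2\asymp L$, the exponent $1/(4+2\theta)$ in (\ref{rate1}) improves on the exponent $1/(6+3\theta)$ in the proof of \citet{LW17}. The closest earlier result is Theorem 3A of \citet{CCKK26b}, which concerns bounded summands and requires $a:=1-\max_{j\ne k}|R_{jk}|>0$. Applied to truncated data, its bound contains the term $g\kappa n^{-1/2}a^{-17/6}$. With bounded third moments, this term and the truncation bias $g\sqrt n\kappa^{-2}$ can both vanish only if $g^6a^{-34/3}=o(n)$. Theorem \ref{main} needs at most $g^6a^{-4}=o(n)$, and it also covers $a=0$.

We claim no improvement for a fixed positive gap. Nor do we claim that the rate in (\ref{rate2}) is optimal; for $\theta>1$ the contribution is the dimension range.
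\end{rmk}

\begin{rmk}
The smooth maximum $f_+$ was used for this problem by \citet{CCK13}. The recursive use of anti-concentration in Step 3 follows \citet{CCK17}, and Lindeberg bounds with coordinatewise moments appear in \citet{DZ20}. Further credits precede the lemmas in the Appendix.
\end{rmk}

We turn to optimality. Let $\mathcal P(\ell,\gamma,\lambda)$ be the class of centered laws, in any dimension, that satisfy (\ref{moment}) with $b=1$ and
\[
M_\theta\le M^*,\qquad L\le\ell,\qquad g\le\gamma,\qquad \Lambda\le\lambda .
\]
Here $M^*$ is a sufficiently large constant depending only on $\theta$. Define
\[
\rho_n^*=\inf_{\kappa>0}\ \sup_{\mathcal P(\ell,\gamma,\lambda)}\rho_{n,\kappa}.
\]
The lower bounds thus concern the smaller distance (\ref{rho}) and the best truncation level. The construction for part (i) perturbs nearly identical coordinates on a rare event, a mechanism also used in \citet[Theorem 4]{CCKK26a}.

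\begin{prop}\label{lower}
Let $10\le\gamma\le\sqrt{2\ell}$ and $1\le\lambda\le\ell$.

{\rm(i)} For every $\theta>0$ and $n\ge1$,
\[
\rho_n^*\ge c\min\Big\{1,\ \Big(\frac{\gamma^{4+2\theta}\lambda^{2+2\theta}}{n^\theta}\Big)^{1/(4+2\theta)}\Big\}.
\]
For $\theta\le1$ this matches (\ref{rate1}) up to a constant.

{\rm(ii)} Let $\theta>1$, $\gamma=\sqrt{2\ell}$ and $\lambda\ge36$, where $\ell$ and $\lambda$ depend on $n$. If
\[
\lambda^4(\ell/\log\lambda)^{3\theta}/n^\theta\to\infty,
\]
then $\liminf_n\rho_n^*>0$.
\end{prop}

\begin{proof}
We begin with a Gaussian estimate. Suppose that $Y$ consists of $m\ge3$ i.i.d.\ blocks, with coordinate variances in $[1,\bar\sigma^2]$. Choose $t$ so that the maximum norm of one block exceeds $t$ with probability $1/m$, and put $z_m=\Phi^{-1}(1-1/m)\asymp\sqrt{\log m}$. By Gaussian isoperimetry, that norm exceeds $t+u$ with probability at most $1-\Phi(z_m+u/\bar\sigma)\le m^{-1}e^{-z_mu/\bar\sigma}$. Hence, for $u\ge0$,
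\begin{equation}\label{blocks}
\begin{gathered}
\Prob(|Y|_\infty>t)\ge1-e^{-1},\qquad \Prob(|Y|_\infty>t+u)\le e^{-z_mu/\bar\sigma},\\
\Prob(t<|Y|_\infty\le t+u)\ge e^{-1}(1-e^{-z_mu/\bar\sigma}).
\end{gathered}
\end{equation}
In each construction below we describe one observation, and all its random ingredients are independent.

(i) We may assume $\lambda\le n$, since the minimum already equals one at $\lambda=n$. Put
\[
m=\lfloor e^{\gamma^2/8}\rfloor,\quad N=\lfloor e^{\lambda\wedge(\ell/2)}\rfloor,\quad
w=\min\{\gamma^{-1},\lambda^{1-1/q}n^{1/q-1/2}\},\quad K=w\sqrt n/\lambda .
\]
We must show $\rho_n^*\ge c\gamma w$. Let $U_j$, $j\le m$, be standard normal. Let $B$ be Bernoulli with mean $a^2\lambda/n$, where $a\in(0,1)$ is chosen below. Let $\epsilon_{jk}$, $k<N$, be random signs and $\epsilon_{jN}=0$. Consider the two laws
\[
X^{(0)}_{jk}=U_j,\qquad X^{(1)}_{jk}=U_j+KB\epsilon_{jk}\qquad(j\le m,\ k\le N).
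\]
The Gaussian counterpart of the second is $Y^{(1)}_{jk}=U_j+aw\lambda^{-1/2}Z_{jk}$, with standard normal $Z_{jk}$ for $k<N$ and $Z_{jN}=0$.

Both laws lie in $\mathcal P(\ell,\gamma,\lambda)$. Indeed $\E(KB)^q\le1$, $\log(emN)\le\ell$, distinct blocks are uncorrelated, $N\le e^\lambda$, and
\[
g\le\sqrt{2\log(2m)}+\gamma^{-1}\lambda^{-1/2}\sqrt{2\log(2mN)}\le\gamma/2+2\le\gamma .
\]

Let $F$ be the distribution function of $\max_j|U_j|$, which is $\gamma$-Lipschitz by (\ref{anti}). Take $t$ from (\ref{blocks}) for this maximum. Inspecting the block where $|U_j|$ is largest, we find
\[
|Y^{(1)}|_\infty\ge\max_j|U_j|+aw\lambda^{-1/2}Z^*,
\]
where $Z^*\ge0$ is independent of $(U_j)$ and distributed as $\max_kZ_{1k}$. Since $N\ge2$ and $\log N\asymp\lambda$, we have $\Prob(Z^*\ge c_1\sqrt\lambda)\ge c_1$ for an absolute $c_1\in(0,1)$. With $u=c_1aw\le1/\gamma$, (\ref{blocks}) gives
\[
\Prob(|Y^{(1)}|_\infty\le t+u)\le(1-c_1)F(t+u)+c_1F(t)\le F(t+u)-c_2a\gamma w .
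\]
On the other hand, $t_\kappa$ is $1$-Lipschitz. So the two normalized truncated means differ in maximum norm by at most $Kn^{-1/2}\sum_iB_i$. This variable has mean $a^2w$ and is independent of $\hat\mu^{(0)}_\kappa$. Therefore
\[
\Prob(\sqrt n|\hat\mu^{(1)}_\kappa|_\infty\le t+u)\ge F(t+u)-a^2\gamma w-\rho^{(0)}_{n,\kappa}.
\]
Thus $\rho^{(0)}_{n,\kappa}+\rho^{(1)}_{n,\kappa}\ge(c_2a-a^2)\gamma w$ for every $\kappa$, and a small absolute $a$ proves (i).

(ii) Suppose instead that $\sup_{\mathcal P}\rho_{n,\kappa}\to0$ along a subsequence, for some $\kappa=\kappa_n$. Put $D=\lfloor c_0\ell/\log\lambda\rfloor$ with a small absolute $c_0$. Then $D\to\infty$ and
\[
\omega:=\lambda^{2/\theta}D^{3/2}n^{-1/2}\to\infty .
\]
By (i), $\ell^{2+\theta}\lambda^{2+2\theta}=o(n^\theta)=o(\lambda^4D^{3\theta})$, which implies $\lambda\sqrt{\log\lambda}=o(D)$.

The laws used below have dimension at most $e^{CD\log\lambda}$ and $\Lambda\le\lambda$, so they remain in the original class if we decrease $\lambda$ or $D$. Decreasing first $\lambda$, down to $36$ if necessary, and then $D$, we can make $\omega\to\infty$ so slowly that
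\[
\omega\lambda\sqrt{\log\lambda}=o(D),\qquad \lambda\le D\le n .
\]
Put $m=\lceil e^D\rceil$, $K=400\lambda^{2/\theta}$ and $\kappa_0=\max\{2K,n^{1/(2q)}\}$. Since $nK^{-q}\asymp D^3/(\omega\lambda)^2$ and $\sqrt{nD}K^{1-q}\asymp D^2/(\omega\lambda^2)$, we have
\begin{equation}\label{k0}
n\kappa_0^{-q}\to\infty,\qquad \sqrt{nD}\,\kappa_0^{1-q}\to\infty .
\end{equation}
Along a further subsequence one of three cases holds, and each leads to a contradiction.

\emph{Case 1: $\kappa<2$.} For scalar standard normal data, $\E(\sqrt n\hat\mu_\kappa)^2\le\E t_2(X_1)^2<1$. By Fatou's lemma, $\sqrt n|\hat\mu_\kappa|$ cannot converge in law to $|N(0,1)|$.

\emph{Case 2: $2\le\kappa\le\kappa_0$.} Let the coordinates be $\epsilon_j-4\kappa(B-\varepsilon)$, $j\le m$, where the $\epsilon_j$ are random signs and $B$ is Bernoulli with mean $\varepsilon=(4\kappa)^{-q}$. Correlations between distinct coordinates lie in $[0,1/2]$, so this law belongs to the class. The truncated $j$-th coordinate is at least $\epsilon_j+4\kappa\varepsilon-2\kappa B$. Since $n\varepsilon\to\infty$, with probability tending to one
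\[
\sqrt n|\hat\mu_\kappa|_\infty\ge\max_jn^{-1/2}\sum_i\epsilon_{ij}+u,\qquad u:=\sqrt n\kappa\varepsilon .
\]
Take $t$ from (\ref{blocks}) for $m$ independent standard normals. The law of $(\epsilon_j)$ is also in the class, is symmetric, and is unaffected by truncation. Our supposition therefore gives
\[
\Prob(\sqrt n|\hat\mu_\kappa|_\infty>t+u)\ge(1-e^{-1})/2-o(1).
\]
The Gaussian counterpart consists of $m$ independent standard normals plus a common term with standard deviation at most $4\kappa\sqrt\varepsilon=o(u)$. As $u\sqrt D\to\infty$ by (\ref{k0}), (\ref{blocks}) gives $\Prob(|Y|_\infty>t+u)\to0$, a contradiction.

\emph{Case 3: $\kappa>\kappa_0$.} Let $r=\sqrt{8/\lambda}$, and let $\mathcal V$ be a maximal $r$-separated subset of the unit sphere of $\R^{D+1}$. Then $\#\mathcal V\le(3/r)^{D+1}$. Every unit vector $v_0$ has at least $2^D$ points of $\mathcal V$ within distance $4r$. To see this, note that the $r$-balls around those points cover the cap $\{|v-v_0|\le3r\}$, whose projection on $v_0^\perp$ contains a $D$-dimensional ball of radius $2r$.

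Let $U_j\sim N(0,I_{D+1})$, and let $B_{jv}$ be Bernoulli with mean $\varepsilon=\lambda^{-2q/\theta}$. For $j\le m$ and $v\in\mathcal V$, define an observation and its Gaussian counterpart by
\[
X_{jv}=v^\top U_j+K(B_{jv}-\varepsilon),\qquad Y_{jv}=v^\top U_j+\sigma Z_{jv},
\]
where the $Z_{jv}$ are standard normal and $\sigma^2=K^2\varepsilon(1-\varepsilon)$. We have $384/\lambda\le\sigma\le12$ and $K^q\varepsilon=400^q$. A coordinate whose absolute correlation with $X_{jv}$ exceeds $1-1/\lambda$ has the same $j$ and an index within distance less than $r/2$ of $v$ or $-v$. There are at most two of these, so the law is in the class.

With probability tending to one, $\Xi:=\max_j|U_j|\le3\sqrt D$. In the maximizing block, at least $2^D$ points satisfy $v^\top U_j\ge\Xi(1-64/\lambda)$. With probability tending to one, one of them has $Z_{jv}\ge\sqrt D$. Then
\[
\max_{j,v}Y_{jv}\ge\Xi-192\sqrt D/\lambda+\sigma\sqrt D\ge\Xi+\sigma\sqrt D/2 .
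\]
Together with a union bound, this shows that with probability tending to one the index maximizing $Y_{jv}$ satisfies
\begin{equation}\label{zrange}
\sqrt D/2\le Z_{jv}\le C\sqrt{D\log\lambda}.
\end{equation}

Let $W$ be a standardized $\mathrm{Binomial}(n,\varepsilon)$ variable. Put $s_n^2=n\varepsilon(1-\varepsilon)\asymp D^3/(\omega\lambda)^2$, so that $D\log\lambda=o(s_n^2)$. Cram\'er's expansion for bounded summands \citep{Fel43} states that
\[
\log\frac{\Prob(W>z)}{1-\Phi(z)}=\frac{(1-2\varepsilon)z^3}{6s_n}+O\Big(\frac{z^4}{s_n^2}+\frac{z}{s_n}\Big),\qquad 1\le z\le cs_n .
\]
Hence, for large $n$ and all $z$ in the range (\ref{zrange}), $\Prob\{W>z+z^2/(20s_n)\}>1-\Phi(z)$. The $\Phi(z)$-quantile $Q(z)$ of $W$ is therefore at least $z+z^2/(20s_n)$. The array $S_{jv}=v^\top U_j+\sigma Q(Z_{jv})$ has the law of the untruncated normalized sum, and $\sigma/s_n=K/\sqrt n$. So with probability tending to one,
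\[
\max_{j,v}S_{jv}\ge\max_{j,v}Y_{jv}+\frac{KD}{80\sqrt n}.
\]

Since $K\le\kappa/2$, truncation changes $X_{jv}$ by at most $E_{jv}=(|v^\top U_j|-\kappa/2)_+$, and $\E e^{\kappa E_{jv}/2}\le1+2e^{-\kappa^2/8}$. The probability that it changes some coordinate of the normalized sum by more than $D/\sqrt n$ is thus at most
\[
\exp\big(CD\log\lambda+2ne^{-\kappa^2/8}-\kappa D/2\big)\to0 .
\]
Put $u=KD/(100\sqrt n)$, so that $u+D/\sqrt n\le KD/(80\sqrt n)$, and take $t$ from (\ref{blocks}). By the symmetry of $Y$,
\[
\Prob(\sqrt n|\hat\mu_\kappa|_\infty>t+u)\ge\Prob(\max_{j,v}Y_{jv}>t)-o(1)\ge(1-e^{-1})/2-o(1).
\]
But $u\sqrt D=4\omega\to\infty$, so $\Prob(|Y|_\infty>t+u)\to0$. This is the final contradiction.
\end{proof}

\section{Simultaneous Confidence Intervals by Half Sampling}
\label{secSCI}

Now let $\mu$ and $\Sigma$ be unknown and $n=2m$. We recall the procedure of \citet{LW17}. For a permutation $\pi$ of $\{1,\ldots,n\}$ put
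\[
Z_{\pi,i}=\frac{X_{\pi(i)}-X_{\pi(m+i)}}{\sqrt2},\qquad
T_\pi=\frac1{\sqrt m}\Big|\sum_{i=1}^mt_\kappa(Z_{\pi,i})\Big|_\infty .
\]
Draw uniform permutations $\pi_1,\ldots,\pi_J$, independently of each other and of the data. Let $F_J$ be the empirical distribution function of $T_{\pi_1},\ldots,T_{\pi_J}$. With $\hat q_{1-\alpha}=\inf\{t:F_J(t)\ge1-\alpha\}$, the confidence set is
\[
\mathcal C_{\alpha,\kappa}=\Big\{x\in\R^p:\Big|\sum_{i=1}^nt_\kappa(X_i-x)\Big|_\infty\le\sqrt n\,\hat q_{1-\alpha}\Big\}.
\]
It is a product of intervals because $t_\kappa$ is monotone.

\citet{LW17} support this procedure by approximating the unconditional law of $T_\pi$. To prove coverage we need its law given the data. We obtain it by the two-copy argument of \citet{Hoe52}. This argument loses nothing in the dimension range, since adjoining an uncorrelated copy of a vector leaves $\Lambda$ unchanged.

\begin{thm}\label{SCI}
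Under (\ref{moment}), for every $\kappa>0$, $J\ge1$ and $\alpha\in(0,1)$,
\[
\big|\Prob(\mu\in\mathcal C_{\alpha,\kappa})-(1-\alpha)\big|\le C(\eta_{n,\kappa}+1/J)^{1/3}.
\]
Hence the coverage tends to $1-\alpha$ under (\ref{new}), if $J\to\infty$ and $\kappa$ is chosen as in Theorem \ref{main}.
\end{thm}

\begin{proof}
Write $F(t)=\Prob(|Y|_\infty\le t)$, a continuous function. Let $\epsilon_i,\epsilon_i'$ be independent random signs, independent of the data, and put
\[
\hat F_\pi(t)=\Prob\Big(m^{-1/2}\Big|\sum_it_\kappa(\epsilon_iZ_{\pi,i})\Big|_\infty\le t\ \Big|\ X_1,\ldots,X_n\Big).
\]
Exchanging $\pi(i)$ and $\pi(m+i)$ changes the sign of $Z_{\pi,i}$. So the conditional mean of $F_J(t)$ given the data is the average of $\hat F_\pi(t)$ over all $\pi$.

Fix $\pi$. Then $\E\hat F_\pi(t)$ and $\E\hat F_\pi(t)^2$ are the distribution functions of the truncated maximum statistics formed from the i.i.d.\ vectors $\epsilon_iZ_{\pi,i}\in\R^p$ and $(\epsilon_iZ_{\pi,i},\epsilon_i'Z_{\pi,i})\in\R^{2p}$, respectively. These vectors are centered, with covariance matrices $\Sigma$ and $\mathrm{diag}(\Sigma,\Sigma)$. They have index $\Lambda$, width at most $2g$, and $q$-th moments at most $2^{q/2}M_\theta$. By Theorem \ref{main},
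\[
|\E\hat F_\pi(t)-F(t)|+|\E\hat F_\pi(t)^2-F(t)^2|\le C\eta_{n,\kappa},
\]
and so $\E\{\hat F_\pi(t)-F(t)\}^2\le C\eta_{n,\kappa}$. Jensen's inequality and the conditional independence of the $T_{\pi_j}$ now give
\[
\E\{F_J(t)-F(t)\}^2\le Ca^3,\qquad a:=(\eta_{n,\kappa}+1/J)^{1/3}.
\]
Choose $t_\pm$ with $F(t_\pm)=1-\alpha\pm a$. If one of these levels is outside $(0,1)$, the corresponding side of the assertion is trivial. Chebyshev's inequality gives $\Prob(\hat q_{1-\alpha}>t_+)\le Ca$ and $\Prob(\hat q_{1-\alpha}<t_-)\le Ca$. It remains to apply Theorem \ref{main} to $X_i-\mu$ at the deterministic thresholds $t_\pm$.
\end{proof}

\section{Appendix}

We keep the notation of (\ref{fpm}) and (\ref{Psi}). Gaussian isoperimetry, Gaussian concentration and Sudakov's minoration can be found in \citet{LT91}. The last states that $N$ centered jointly Gaussian variables at mutual $L^2$ distances at least $r$ have expected maximum at least $cr\sqrt{\log N}$.

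Inequality (\ref{anti}) below is known up to a constant \citep[Lemma 3.1]{HC26}; we include a short proof. Under a pairwise gap $a$, a smoothing cost proportional to $\min\{1/a,L\}$ was obtained by \citet{CCKK26b}. Inequality (\ref{near}) needs no gap. The Gaussian rotation in its proof is the device of Maurey and Pisier \citep{Pis86}.

\begin{lem}\label{ties}
Let $G\in\R^d$ be centered Gaussian with unit variances and $g=\E|G|_\infty$. Let $\Lambda\ge1$, and suppose that for each $j$ at most $e^\Lambda$ indices $k$ have $\E G_jG_k>1-1/\Lambda$. For $\beta>0$ and $y\in\R^d$ put $x=\beta G-y$ and $\delta=g/\beta$. Then, for every interval $I$,
\begin{align}
\Prob\{T(x)\in I\}&\le\delta|I|,\label{anti}\\
\Prob\{|T(x)|\le\Delta(x)\}&\le C\Lambda\delta .\label{near}
\end{align}
\end{lem}

\begin{proof}
For (\ref{anti}) we may take $\beta=1$. Let $\chi\ge0$ be bounded, smooth and nondecreasing, with bounded derivative. Put $F=a^{-1}A_a(\cdot-y)$ and $\Omega=\Cov(G)$. Integration by parts gives, with all functions evaluated at $G$,
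\[
g\sup\chi\ge\E[\chi(F)\,G^\top\nabla F]
=\E[\chi'(F)\nabla F^\top\Omega\nabla F]+\E[\chi(F)\,\tr(\Omega\nabla^2F)].
\]
The last term is nonnegative because $F$ is convex. Almost surely, ties occur only between identical coordinates of $G$. Hence $\nabla F^\top\Omega\nabla F\to1$ as $a\to\infty$, and $\E\chi'(T(x))\le g\sup\chi$. Letting $\chi'$ decrease to the indicator of the closure of $I$ proves (\ref{anti}).

For (\ref{near}) we may assume that $\Lambda\delta$ is below a small absolute constant. Write $T=T(x)$, $s_l=2^{l+3}\Lambda$ and
\[
\mathcal N_s=\{k:x_k\ge-s\},\qquad E_s=\{T\le s,\ \#\mathcal N_s\ge e^{s/4}\}.
\]
We claim that
\begin{equation}\label{cover}
\{s_0<|T|\le\Delta(x)\}\subset\bigcup_{l\ge1}E_{s_l}.
\end{equation}
Put $a_k=\max\{T,-x_k\}$, so that $|T|\le a_k\le T+|T|-x_k$. On the event on the left, all $a_k$ exceed $s_0$ and $\sum_ke^{-a_k}\ge e^{\Delta(x)-|T|}\ge1$. If no $E_{s_l}$ occurs, fewer than $e^{s_l/4}$ indices have $a_k\le s_l$. Then $\sum_ke^{-a_k}\le\sum_{l\ge1}e^{s_l/4-s_l/2}<1$. This proves (\ref{cover}).

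Fix $s=s_l\ge16\Lambda$ such that $E_s$ is nonempty, and let $G'$ be an independent copy of $G$. By greedy selection, any set $\mathcal N$ of at least $e^{s/4}$ indices contains at least $e^{s/4-\Lambda}\ge e^{s/8}$ indices with pairwise correlations at most $1-1/\Lambda$. Sudakov's minoration and Gaussian concentration then give an absolute $c_1>0$ such that
\begin{equation}\label{sud}
z:=c_1\sqrt{s/\Lambda}\le g,\qquad \Prob\big(\max_{k\in\mathcal N}G_k'\ge z\big)\ge c_1 .
\end{equation}
Put $G(u)=G\cos u+G'\sin u$ and $T_u=T(\beta G(u)-y)$. Choose $\vartheta\in(0,\pi/2]$ with $\sin\vartheta=4s/(\beta z)$. This is possible because $4s/(\beta z)\le4\Lambda\delta/c_1^2\le1$.

The event $E^*=\{|G|_\infty\le c_1^2\beta/(16\Lambda)\}$ does not depend on $s$, and it fails with probability at most $C\Lambda\delta$ by Markov's inequality. On $E^*$,
\[
\beta(1-\cos\vartheta)|G|_\infty\le\beta\sin^2\vartheta\,|G|_\infty\le s .
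\]
By (\ref{sud}), on $E_s\cap E^*$ we therefore have $T_\vartheta\ge-s-s+4s=2s$ with conditional probability at least $c_1$ given $G$. Thus
\begin{equation}\label{jump}
c_1\Prob(E_s\cap E^*)\le\Prob(T_0\le s,\ T_\vartheta\ge2s).
\end{equation}

Let $j(u)$ be the smallest index attaining $T_u$. The path $u\mapsto T_u$ is Lipschitz, with derivative $\beta\dot G_{j(u)}(u)$ almost everywhere. On the event on the right of (\ref{jump}),
\[
s\le\int_0^\vartheta\one\{s<T_u<2s\}\,\beta|\dot G_{j(u)}(u)|\,du .
\]
For each $u$, the vector $\dot G(u)$ is a copy of $G$ independent of $G(u)$. By Jensen's inequality and (\ref{anti}), the fourth moment of the integral is at most $3(\beta\vartheta)^4s\delta$. Since $\beta\vartheta\le2\pi s/z$, Markov's inequality gives
\[
\Prob(E_s\cap E^*)\le Cz^{-4}s\delta\le C\Lambda^2\delta/s .
\]
The sum over $s=s_l$ is at most $C\Lambda\delta$. Also $\Prob(|T|\le s_0)\le16\Lambda\delta$ by (\ref{anti}). Together with (\ref{cover}) this proves (\ref{near}).
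\end{proof}

The idea of using log-concavity of the derivatives of a smoothed indicator, to bound a Taylor remainder by a Fisher information, appears in \citet[Section 2]{HC26}. In the next lemma we embed these derivatives in a log-concave partition of unity. This covers the nonconvex function $f_-$ as well as $f_+$.

\begin{lem}\label{taylor}
Let $f\in\{f_+,f_-\}$, $0<\phi\le1/2$ and $h=\Psi\circ f$. Then
\begin{equation}\label{hess}
\sum_{j,k}|\partial_{jk}h(x)|\le27\,\psi(f(x)).
\end{equation}
Let $z\in\R^d$ be a centered random vector with covariance $\Gamma$, where $\max_j\Gamma_{jj}\le4$. Assume that $z$ is Gaussian or that $|z|_\infty\le2$. For $N\ge0$, let $W$ be centered Gaussian with covariance $N\Gamma$, and put $H(x)=\E h(x+W)$ and
\[
\mathcal E(x)=\big|\E H(x+z)-H(x)-\tfrac12\tr\{\Gamma\nabla^2H(x)\}\big|.
\]
Then
\begin{equation}\label{crude}
\mathcal E(x)\le C\,\E\psi(f(x+W))\,\max_j\E|z_j|^3 .
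\end{equation}
If $q>3$, $N\ge1$ and $\tau>0$, then also
\begin{equation}\label{fine}
\mathcal E(x)\le C\phi\Big\{\frac{\tau\log(ed)}{N}+\tau^{3-q}\max_j\E|z_j|^q\Big\}.
\end{equation}
\end{lem}

\begin{proof}
\emph{A partition of unity.} Define the probability vectors $\pi_j=e^{2x_j-A_2(x)}$ and $\pi_k'=e^{x_k-A_1(x)}$. For $a=(i,j,k)$ with $i\in\{0,1,2\}$ and $j,k\le d$, let
\[
u_a=\binom2i h^i(1-h)^{2-i}\pi_j\pi_k',\qquad\text{so that}\quad\sum_au_a=1 .
\]
With $e_j$ the coordinate vectors, put $v_{jk}=e_k$ if $f=f_+$ and $v_{jk}=2e_j-e_k$ if $f=f_-$. Then $\nabla f=\sum_{j,k}\pi_j\pi'_kv_{jk}$, and
\begin{equation}\label{grad}
\nabla h=-\frac\phi2\sum_{j,k}u_{1jk}v_{jk},\qquad \frac\phi2\sum_{j,k}u_{1jk}=\psi\circ f .
\end{equation}
Up to an additive constant,
\[
\log u_a=\omega_i(f)-A_1-A_2+2x_j+x_k,\qquad \omega_i=i\log\Psi+(2-i)\log(1-\Psi).
\]
Here $|\omega_i'|\le2\phi\le1$ and $-1\le\omega_i''\le0$. So $\omega_i(f)-A_1-A_2$ is a concave, coordinatewise nonincreasing function of the convex functions $A_1,A_2$. Hence each $u_a$ is log-concave. Moreover $|\nabla\log u_a|_1\le9$ and $|v_{jk}|_1\le3$, so (\ref{hess}) follows from (\ref{grad}).

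Put $\bar u_a(x)=\E u_a(x+W)$, and for $w\in\R^d$ let
\[
r_a(x,w)=u_a(x+w)-u_a(x)-w^\top\nabla u_a(x),\qquad \bar r_a(x,w)=\E r_a(x+W,w).
\]
Integrating (\ref{grad}) along the segment from $x$ to $x+z$ and using $\E z=0$, we get
\begin{equation}\label{rem}
\mathcal E(x)\le\frac\phi2\sup_{0\le s\le1}\sum_{j,k}\E\big[|v_{jk}^\top z|\,|\bar r_{1jk}(x,sz)|\big].
\end{equation}
For $\tau\ge0$ let $z'_j=z_j\one\{|z_j|>\tau\}$. Then $|v_{jk}^\top z|\le|v_{jk}^\top z'|+3\tau$, and we treat the two terms separately.

\emph{The large part.} Fix $a$ and $x$. Let $\langle\cdot\rangle$ denote averaging over an index $l$ drawn from the probability vector $(e_j+e_k+\pi+\pi')/4$. The vector $m=\nabla\log u_a(x)$ satisfies $|m^\top w|\le C\langle|w_l|\rangle$. From $\log t\le t-1$,
\[
0\le\mathcal B_1:=A_1(x+w)-A_1(x)-w^\top\nabla A_1(x)\le\sum_l\pi_l'(e^{w_l}-1-w_l).
\]
The analogous remainder $\mathcal B_2$ of $A_2$ obeys the same bound with $\pi$ and $2w$. By the bounds on $\omega_i'$ and $\omega_i''$,
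\begin{align*}
0\le\mathcal B&:=\log u_a(x)+m^\top w-\log u_a(x+w)\\
&\le2(\mathcal B_1+\mathcal B_2)+(w^\top\nabla f(x))^2\le C\langle w_l^2e^{2|w_l|}\rangle .
\end{align*}
Since $r_a(x,w)=u_a(x)(e^{m^\top w-\mathcal B}-1-m^\top w)$, it follows that
\[
|r_a(x,w)|\le u_a(x)e^{|m^\top w|}\{(m^\top w)^2+\mathcal B\}\le Cu_a(x)\langle w_l^2e^{C|w_l|}\rangle .
\]
The last step uses Jensen's inequality and the nonnegative correlation of increasing functions of $|w_l|$.

Replacing $|z_j|$ and $|z_l|$ by the larger of the two, we have for every fixed $r\ge3$
\[
\max_{j,l}\E|z_j'|z_l^2e^{C|z_l|}\le2\max_l\E|z_l|^3e^{C|z_l|}\one\{|z_l|>\tau\}\le C_r\tau^{3-r}\max_l\E|z_l|^r,
\]
with $\tau^0=1$. The exponential factor is absorbed because $z_l$ is bounded, or Gaussian with bounded variance. The averaging weights do not depend on $z$. So by (\ref{grad}) the large part contributes to (\ref{rem}) at most
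\[
C_r\,\E\psi(f(x+W))\,\tau^{3-r}\max_l\E|z_l|^r .
\]
With $\tau=0$ and $r=3$ this proves (\ref{crude}). With $r=q$ and $\psi\le\phi$ it gives the second term of (\ref{fine}).

\emph{The small part.} Marginals of log-concave functions are log-concave \citep{Pre73}, so each $\bar u_a$ is log-concave. With $m_a=\nabla\log\bar u_a(x)$ we thus have $|m_a|_1\le9$ and
\[
\bar r_a(x,w)\le\bar u_a(x)(e^{m_a^\top w}-1-m_a^\top w).
\]
Since $\sum_a\bar u_a=1$, the remainders $\bar r_a$ sum to zero. The sum of their absolute values is therefore twice the sum of their positive parts. Hence, for $0\le s\le1$,
\[
\E\sum_a|\bar r_a(x,sz)|\le2\sum_a\bar u_a(x)\,\E(e^{sm_a^\top z}-1-sm_a^\top z)\le C\sum_a\bar u_a(x)\,m_a^\top\Gamma m_a .
\]
Write $W=(N\Gamma)^{1/2}Z$ with $Z\sim N(0,I_d)$, and tilt the law of $Z$ by the density $u_a(x+W)/\bar u_a(x)$. By integration by parts, the tilted mean of $Z$ is $\tilde m=(N\Gamma)^{1/2}m_a$. Jensen's inequality and $u_a\le1$ give
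\[
|\tilde m|^2\le\log\frac{\E[e^{\tilde m^\top Z}u_a(x+W)]}{\bar u_a(x)}\le\frac{|\tilde m|^2}2+\log\frac1{\bar u_a(x)} .
\]
Consequently
\[
\sum_a\bar u_a\,m_a^\top\Gamma m_a\le\frac2N\sum_a\bar u_a\log\frac1{\bar u_a}\le\frac{2\log(3d^2)}N .
\]
This gives the first term of (\ref{fine}).
\end{proof}

The last lemma is a standard smoothing inequality.

\begin{lem}\label{esseen}
Let $U,V$ be real random variables with $\Prob(V\in I)\le\delta|I|$ for all intervals $I$. Then
\[
\sup_s|\Prob(U\le s)-\Prob(V\le s)|\le2\sup_s|\E\Psi(U-s)-\E\Psi(V-s)|+6\delta/\phi .
\]
\end{lem}

\begin{proof}
Put $K(s)=\Prob(U\le s)-\Prob(V\le s)$ and $\varrho=\sup|K|$. Let $\zeta$ have density $\psi$, so that $\E\Psi(U-s)-\E\Psi(V-s)=\E K(s-\zeta)$. For $a=\phi^{-1}\log7$ we have $\Prob(|\zeta|\le a)=3/4$. Therefore
\[
\E K(s+a-\zeta)\ge\tfrac34\{K(s)-2a\delta\}-\tfrac14\varrho,\qquad
\E K(s-a-\zeta)\le\tfrac34\{K(s)+2a\delta\}+\tfrac14\varrho .
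\]
Taking suprema gives $\sup_s|\E K(s-\zeta)|\ge\varrho/2-3a\delta/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819, 2013.

\bibitem[Chernozhukov et~al.(2017)]{CCK17}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45:2309--2352, 2017.

\bibitem[Lou and Wu(2017)]{LW17}
Z.~Lou and W.~B. Wu. Simultaneous inference for high dimensional mean vectors. arXiv:1704.04806, 2017.

\bibitem[Liu and Lopes(2024)]{LL24}
M.~Liu and M.~E. Lopes. Robust max statistics for high-dimensional inference. arXiv:2409.16683, 2024.

\bibitem[Resende(2024)]{Res24}
L.~Resende. Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085, 2024; revised 2026.

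\bibitem[Kock and Preinerstorfer(2025)]{KP25}
A.~B. Kock and D.~Preinerstorfer. High-dimensional Gaussian and bootstrap approximations for robust means. Preprint, 2025.

\bibitem[Chernozhukov et~al.(2026a)]{CCKK26a}
V.~Chernozhukov, D.~Chetverikov, K.~Kato and Y.~Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026a.

\bibitem[He and Cheng(2026)]{HC26}
H.~He and G.~Cheng. The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649, 2026.

\bibitem[Kock(2026)]{Kock26}
A.~B. Kock. A sharp dimension barrier for uniform Gaussian approximations. Preprint, 2026.

\bibitem[Su and Zhao(2026)]{SZ26}
Z.-Y. Su and Y.-K. Zhao. Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060, 2026.

\bibitem[Chernozhukov et~al.(2026b)]{CCKK26b}
V.~Chernozhukov, D.~Chetverikov, K.~Kato and Y.~Koike. High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623, 2026b.

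\bibitem[Deng and Zhang(2020)]{DZ20}
H.~Deng and C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.}, 48:3643--3671, 2020.

\bibitem[Feller(1943)]{Fel43}
W.~Feller. Generalization of a probability limit theorem of Cram\'er. \emph{Trans. Amer. Math. Soc.}, 54:361--372, 1943.

\bibitem[Hoeffding(1952)]{Hoe52}
W.~Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192, 1952.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Pisier(1986)]{Pis86}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem[Pr\'ekopa(1973)]{Pre73}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

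\end{thebibliography}
\end{document}
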